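# Shrinking generalised flow networks to a bounded number of nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the value of a maximum generalised flow as a function of the supplies at $k$ given nodes, and ask how many nodes a network needs to reproduce this function. We prove that every network with one sink, arbitrary positive gain factors and finite capacities can be replaced by a network with $2^{(k/\varepsilon)^{O(k)}}$ nodes (parallel arcs allowed) which gives the optimum within a factor $1-\varepsilon$ for all supplies simultaneously. This bound depends neither on the size of the original network nor on the numbers in it. In contrast with ordinary flows, some error is unavoidable: already for $k=2$, $\Omega(\varepsilon^{-1/18})$ nodes may be needed.

## 1 Introduction

The arcs of a generalised flow network multiply the flow passing through them by given gain factors. In the maximum generalised flow problem, some nodes hold supplies of a commodity, and as much of it as possible has to be delivered to a sink within the arc capacities.

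Radzik [13] accelerated algorithms for this problem by making the network smaller during the computation. One of his operations by-passes a node without supply, provided that the capacity of each adjacent arc is either zero or too large to matter. He combines it with contraction and shortcutting, and shows that few nodes survive once the remaining supply is exponentially small. Contraction is also the basis of the strongly polynomial algorithms of Végh [15] and of Olver and Végh [12]. All these reductions apply only where some capacities have become irrelevant. We ask whether the nodes without supply can be eliminated *while the capacities still matter*, so that one small network serves for all possible supplies.

For ordinary flows the answer is yes. Hagerup, Katajainen, Nishimura and Ragde [6] showed that a network with $k$ terminals has an exact *mimicking network* with at most $2^{2^k}$ nodes. For multicommodity flows, Krauthgamer and Mosenzon [11] ruled out exact networks of bounded size for six terminals. Andoni, Gupta and Krauthgamer [1] proposed a way of building approximate ones by contraction, and Chen and Tan [3] showed that contraction succeeds for five terminals but fails for six. Klimm, Pfetsch, Raber and Skutella [9] studied similar questions for potential-based flows. For generalised flows with arbitrary capacities, we know of no earlier bound, exact or approximate, which is independent of the size of the network.

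We show that for generalised flows the answer is no if the values must be exact, even with two sources, and yes for every positive relative error. The positive answer faces two obstacles.

The first is that errors accumulate along long paths. This is why the gain-rounding of Tardos and Wayne [14] uses powers of $(1+\varepsilon)^{1/n}$ in an $n$-node network. We instead split each node into copies which measure the commodity in different units. All gains then move to the terminals, and the copies can be contracted with an error independent of $n$.

The second is that a relative error bound must hold over arbitrarily many orders of magnitude, and the network may behave differently at each of them. We build a small network for each range of magnitudes. We then re-label these networks so that arbitrarily many of them can share the same nodes with little interference.

Several ingredients are borrowed. Contracting the nodes on which finitely many dual solutions agree comes from [6, 1]. Our copies of a node resemble Ishikawa's layered graphs [8], and spreading a flow over them resembles the averaging used for flows over time [4]. The overlapping ranges are a form of the shifting technique [7]. The lower bound is a metric entropy argument in the manner of Kolmogorov and Tikhomirov [10].

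## 2 Definitions

A *network* $G$ is a finite directed graph, possibly with parallel arcs, in which each arc $e$ has a gain $\gamma(e)>0$ and a finite capacity $u(e)\ge0$. It has a sink $t$ and a set $S$ of $k\ge1$ *sources*, $t\notin S$. Any node other than $t$ may hold a non-negative *fixed supply*. A vector $\delta\in[0,\infty)^S$ specifies additional supplies at the sources.

A *flow* sends $f(e)\in[0,u(e)]$ units into each arc $e$, and $\gamma(e)f(e)$ units arrive at its head. The net outflow of each node other than $t$ is at most its supply. The *value* of a flow is the net inflow at $t$, and $\mathrm{val}_G(\delta)$ is the maximum value.

A network is *lossy* if all gains are at most 1. It is *non-gain* if no cycle of positive-capacity arcs has gain (the product of its arc gains) greater than 1. We call a non-gain network without fixed supplies *clean*. By flow decomposition [5], the maximum in a clean network is attained by a *path flow*, that is, a sum of flows along simple paths from $S$ to $t$. Hence the value function of a clean network is non-decreasing and subadditive, and vanishes at 0.

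**Lemma 1.** *For every network $G$ and supply vector $x$, there is a clean network $G^x$ on the same nodes such that*
$$\mathrm{val}_{G^x}(\delta)=\mathrm{val}_G(x+\delta)-\mathrm{val}_G(x)\quad\text{for all }\delta\ge0 .$$

*Proof.* The residual network of a maximum flow for $x$, with the unused supplies as fixed supplies, has this value function. Consider the nodes which have no positive-capacity path to $t$. Deleting their supplies and their adjacent arcs does not change the function. No supply and no cycle of gain greater than 1 remains, since either could be used to increase the maximum flow. ∎

A *labeling* $\mu$ assigns a non-negative number to each node. Its *cost* is
$$\Phi_G(\mu)=\sum_{e=(v,w)}u(e)\,\bigl(\gamma(e)\mu(w)-\mu(v)\bigr)^+ .$$
An arc $e=(v,w)$ is *satisfied* if $\gamma(e)\mu(w)\le\mu(v)$. For a network without fixed supplies and *prices* $p\in[0,\infty)^S$, define the *profit*
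$$F_G(p)=\max_{\delta\ge0}\ (\mathrm{val}_G(\delta)-p\cdot\delta).$$
Linear programming duality gives
$$F_G(p)=\min\{\Phi_G(\mu):\ \mu(t)=1,\ \mu(s)\le p_s\text{ for }s\in S\},\tag{1}$$
$$\mathrm{val}_G(\delta)=\min_p\ (p\cdot\delta+F_G(p)).\tag{2}$$
In (1) we also allow $p_s=\infty$, meaning that source $s$ is not used.

*Re-labeling* by a positive function $\rho$ changes the capacity of $e=(v,w)$ to $u(e)\rho(v)$ and its gain to $\gamma(e)\rho(w)/\rho(v)$. This is only a change of units, and it preserves the value function if $\rho=1$ on $S\cup\{t\}$. The cost of a labeling $y$ in the re-labeled network equals the cost of $\rho y$ in the original one.

Throughout, $0<\varepsilon\le1/2$ and $q=1+\varepsilon$.

## 3 Mimicking networks

A network $H$ with the same sources and sink as $G$ *$\varepsilon$-mimics* $G$ if
$$(1-\varepsilon)\,\mathrm{val}_G(\delta)\le\mathrm{val}_H(\delta)\le\mathrm{val}_G(\delta)\quad\text{for all }\delta\in[0,\infty)^S .$$
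Our main result is the following.

**Theorem 1.** *Every network with $k$ sources is $\varepsilon$-mimicked by an acyclic network with $2^{(k/\varepsilon)^{O(k)}}$ nodes.*

With one source, the value function of a clean network is concave and piecewise linear, so parallel arcs from the source to the sink reproduce it exactly. With two sources the situation changes.

**Theorem 2.** *For every sufficiently small $\varepsilon$, there is a lossy acyclic network with two sources such that every network $\varepsilon$-mimicking it has $\Omega(\varepsilon^{-1/18})$ nodes. In particular, no fixed number of nodes suffices to reproduce all two-source value functions exactly.*

Our method also replaces a piece in the middle of a larger network, where flow may both enter and leave at each boundary node. Here we assume that the networks are lossy, as the canonical residual networks of [13] are, and we measure the error against the total supply.

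**Theorem 3.** *Let $G$ be a lossy network without supplies, and let $Q$ be a set of $k$ of its nodes. There is a network $H$ containing $Q$, with $2^{(k/\varepsilon)^{O(k)}}$ nodes and arcs, which has the following property. Let $J$ be any lossy network which shares exactly the nodes $Q$ with each of $G$ and $H$. Choose any sink in $J$ and any supplies in $J$, of total $\Delta$. Then the maximum flow values in $J\cup G$ and $J\cup H$ differ by at most $\varepsilon\Delta$.*

*Remark 1.* The number of arcs cannot be bounded in Theorem 1. Join one source to $t$ by arcs of gain $2^{-j}$ and capacity $4^j$, for $0\le j\le n$. The value is $\Theta(\sqrt\delta)$ on $[1,4^n]$, so any approximation within a factor 2 has $\Omega(n)$ linear pieces. A network with a bounded number of arcs gives only a bounded number of pieces.

## 4 Reducing the number of nodes

**Splitting and contracting nodes.** The first operation preserves all path flows and a given finite set of labelings.

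**Lemma 2.** *Let $S$ and $T$ be any sets of nodes of a network $G$, and let $0<\eta\le1$. Let $\Omega$ be a finite non-empty set of labelings whose values on $T$ lie in $[\eta,1]$. Put $W=\lceil(2+\ln(1/\eta))/\varepsilon\rceil$ and $X=\lceil e^W\rceil$.*

*There is a network $K$ without parallel arcs whose nodes are $s^+$ for $s\in S$, $t^-$ for $t\in T$, and a set $U$ of $O(\varepsilon^{-2}\log(2/\eta))^{|\Omega|}$ inner nodes. It has entry arcs from the nodes $s^+$ to $U$, inner arcs of gain 1 within $U$, and exit arcs with gains in $[1/X,1]$ from $U$ to the nodes $t^-$. Moreover:*

*(a) Suppose that flows along non-trivial simple paths from $S$ to $T$ jointly respect the capacities of $G$. Each of them, going from $s$ to $t$ say, can be replaced by a flow from $s^+$ to $t^-$ which takes no more and delivers no less, so that the new flows jointly respect the capacities of $K$.*

*(b) For each $\mu\in\Omega$, there is a labeling $y$ of $K$ with $y(s^+)=q\mu(s)$, $y(t^-)=\mu(t)$ and inner labels in $\{0\}\cup[\eta/X,1]$, which satisfies all entry and exit arcs and has $\Phi_K(y)\le q^2\Phi_G(\mu)$.*

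*Proof.* Let $\theta=\eta/X$. Define $\psi(z)=0$ for $z<\theta$ and $\psi(z)=1$ for $z>1$. For $\theta\le z\le1$, let $\psi(z)$ be the least integer power of $q$ which is at least $z$. The function $\psi$ is non-decreasing, takes $O(\varepsilon^{-2}\log(2/\eta))$ values, and satisfies $\psi(z)\le qz$. Also,
$$I:=\int_0^\infty\frac{\psi(z)}{z^2}\,dz\le q\ln(1/\theta)+1\le q\bigl(W+2+\ln(1/\eta)\bigr)\le q^2W .$$

For each node $v$ and each $\lambda>0$, consider a copy $(v,\lambda)$ in which one unit of the commodity at $v$ counts as $\lambda$ units. The *type* of this copy is the vector
$$\sigma(v,\lambda)=\bigl(\psi(\mu(v)/\lambda)\bigr)_{\mu\in\Omega}.$$
Let $U$ be the set of all types. The arcs of $K$ are as follows.

- For types $\sigma\ne\sigma'$, each arc $e=(v,w)$ of $G$ contributes to the capacity of the inner arc $(\sigma,\sigma')$ the amount $u(e)/W$ times the measure of
$$\{\lambda>0:\ \sigma(v,\lambda)=\sigma,\ \ \sigma(w,\lambda/\gamma(e))=\sigma'\}.$$
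This measure is finite, because both types are zero for large $\lambda$.
- The entry arc $(s^+,\sigma)$ has gain $\sup\{\lambda\le\lambda_{\max}:\sigma(s,\lambda)=\sigma\}$, where $\lambda_{\max}=X\prod_e\max\{1,\gamma(e)\}$.
- The exit arc $(\sigma,t^-)$ has gain $\sup\{1/\lambda:\ 1\le\lambda\le X,\ \sigma(t,\lambda)=\sigma\}$.

An entry or exit arc is omitted if its defining set is empty. Otherwise it gets a capacity large enough for the flows below, which are bounded.

(a) Suppose that a flow along a path $v_0,\dots,v_l$ takes $x$ units and delivers $b$ units. Let $g_j$ be the gain of the subpath from $v_j$ to $v_l$. Then $b/g_j$ units leave $v_j$, and $x=b/g_0$. For each $\tau\in[1,e^W]$, send $(b/W)\,d\tau$ units through the types
$$\sigma(v_0,\tau g_0),\ \sigma(v_1,\tau g_1),\ \dots,\ \sigma(v_l,\tau).$$
Only finitely many such sequences occur. The entry arc needs at most $x\,d\tau/(W\tau)$ units, and the exit arc delivers at least $b\,d\tau/(W\tau)$ units. These quantities integrate to $x$ and $b$.

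Consider the arc $e$ of the path which leaves $v_j$. In terms of $\lambda=\tau g_j$, the load placed on its contribution has density at most $(b/g_j)/W$. Summed over all paths, this density is at most $u(e)/W$, so the capacities of $K$ are respected.

(b) Let $y(\sigma)$ be the coordinate of $\sigma$ indexed by $\mu$. The entry arcs are satisfied because $\lambda\psi(\mu(s)/\lambda)\le q\mu(s)$. For $1\le\lambda\le X$ we have $\mu(t)/\lambda\in[\theta,1]$, so $\mu(t)/\lambda\le\psi(\mu(t)/\lambda)$ and the exit arcs are satisfied. The inner arcs cost
$$\sum_{e=(v,w)}\frac{u(e)}W\int_0^\infty\Bigl(\psi\bigl(\gamma(e)\mu(w)/\lambda\bigr)-\psi\bigl(\mu(v)/\lambda\bigr)\Bigr)^+d\lambda .$$
Since $\psi$ is monotone, the difference under the integral never changes sign. Since $\int_0^\infty\psi(z/\lambda)\,d\lambda=zI$ for every $z\ge0$, the sum equals $(I/W)\Phi_G(\mu)\le q^2\Phi_G(\mu)$. ∎

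**Proof of Theorem 3.** Cover $[\varepsilon,1]^Q$ by $O(\varepsilon^{-1}\log(1/\varepsilon))^k$ closed sub-boxes in which each coordinate varies by a factor at most $q$. For each box, put in $\Omega$ a labeling of $G$ of least cost among those whose restriction to $Q$ lies in the box. Apply Lemma 2 with $S=T=Q$ and $\eta=\varepsilon$. To obtain $H$, identify $v^+$ and $v^-$ with $v$ for each $v\in Q$, and divide the gains of the entry arcs by $q^3$. Let $z_G\le\Delta$ and $z_H$ be the maximum values in $J\cup G$ and $J\cup H$.

Each path of an optimal path flow in $J\cup G$ has at most $k$ maximal sections in $G$. Replace them using Lemma 2(a), scaling down the rest of the path after each loss. This gives $z_H\ge q^{-3k}z_G$.

Now take an optimal dual labeling of $J\cup G$, and move each label to the nearest point of $[\varepsilon,1]$. Call the result $\nu$. If an arc of gain at most 1 has positive cost under $\nu$, then its head has a larger label than its tail. So the head label was not raised and the tail label was not lowered. Thus no arc cost has increased, and the dual objective of $\nu$ is at most $z_G+\varepsilon\Delta$.

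Let $\mu\in\Omega$ be the labeling chosen for a box containing $\nu|_Q$, and let $y$ be given by Lemma 2(b). Label $J$ by $\nu$ and $U$ by $qy$. Since $\mu/q\le\nu\le q\mu$ on $Q$, all entry and exit arcs of $H$ are satisfied. The inner arcs cost at most $q^3\Phi_G(\mu)\le q^3\Phi_G(\nu)$. By weak duality, $z_H\le q^3(z_G+\varepsilon\Delta)$.

Hence $|z_H-z_G|=O(k\varepsilon\Delta)$, and it remains to divide $\varepsilon$ by a suitable multiple of $k$. ∎

**Dividing the range of values among blocks.** From here to the end of Section 5, $G$ is clean, and we write $\mathrm{val}$ and $F$ for its value and profit functions. Let $F_s(z)$ be the profit when $s$ has price $z$ and all other prices are infinite. This function is continuous, non-increasing, and zero for large $z$. Clearly $F_s(p_s)\le F(p)$.

For each integer $i$, the *threshold* $\pi_s^i$ is the least $\pi\in\{0\}\cup\{q^j:j\in\mathbb Z\}$ with $F_s(\pi)\le2^i$. The thresholds are non-increasing in $i$, constant for all sufficiently small $i$, and zero for all sufficiently large $i$. By their definition,
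$$F(p)\le2^i\quad\Longrightarrow\quad\pi_s^i\le qp_s\ \text{ for all }s\in S.\tag{3}$$

Put
$$a=\lceil\log_2(2k/\varepsilon^2)\rceil,\qquad R=\lceil(a+2k+5)/\varepsilon\rceil,\qquad S_i=\{s\in S:\pi_s^{i+R}<\pi_s^i\}.$$
Only finitely many sets $S_i$ are non-empty. The sources outside $S_i$ will be served by direct arcs. Let $Z_i$ be the network which has, for each $s$ with $\pi_s^{i+R}>0$, one arc $e$ from $s$ to $t$ with
$$\gamma(e)=\pi_s^{i+R}/q,\qquad \gamma(e)u(e)=2^{i+R}.$$
The next theorem is proven in Section 5.

**Theorem 4.** *There are integers $N,C\ge2$, depending only on $k$ and $\varepsilon$ and bounded by $2^{(k/\varepsilon)^{O(k)}}$, such that for every integer $i$ there is a network $B_i$ (a block) on the nodes $S\cup\{0,1,\dots,N\}$, with sink $t=0$ and the following properties.*

*(a) Each arc either goes from some $s\in S_i$ to $\{1,\dots,N\}$ and has gain at most $C\pi_s^i$, or goes from a numbered node to a lower-numbered one and has gain at most 1. Also, $\sum_e\gamma(e)u(e)\le C2^i$.*

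*(b) If $2^{i+a}\le\mathrm{val}(\delta)\le2^{i+R}$, then $\mathrm{val}_{B_i\cup Z_i}(\delta)\ge(1-\varepsilon)q^{-2}\,\mathrm{val}(\delta)$.*

*(c) For all finite prices $p$, there is a labeling $y$ of $B_i$ with $y(0)=1$, $y(s)=q^3p_s$ on $S$, and $y(1),\dots,y(N)\in[1/C,1]$, whose cost is at most*
$$c_i(p)=\begin{cases}0&\text{if }F(p)\le2^i,\\ q^3F(p)+2^i&\text{if }2^i<F(p)<2^{i+R},\\ 2^{i+R}+2^i&\text{if }F(p)\ge2^{i+R}.\end{cases}$$

**Superposing blocks.** The number of blocks with $S_i\ne\emptyset$ is not bounded in terms of $k$ and $\varepsilon$, so they have to share nodes. Let
$$M=R\,\lceil(N+1)\log_qC\rceil .$$
For each non-empty $S'\subseteq S$, do the following.

1. List the indices $i$ with $S_i=S'$ as $i_1<i_2<\dots<i_\ell$.
2. Re-label $B_{i_j}$ by $\rho_j$, where $\rho_j=1$ on $S$ and $\rho_j(v)=C^{\,v\lfloor j/(2M)\rfloor}$ for $0\le v\le N$.
3. For each residue class of $j$ modulo $2M$, place all its re-labeled blocks on one common copy of the nodes $1,\dots,N$.

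All blocks share $S$ and $t$. Finally, add the arcs of all networks $Z_i$, combining parallel arcs of equal gain. The thresholds take finitely many values and the capacities form geometric series, so this adds finitely many arcs, each of finite capacity. The resulting network $H'$ is acyclic and has at most $2^{k+1}MN+k+1$ nodes.

**Lemma 3.** *For all finite prices $p$, $F_{H'}(q^3p)\le q^4R\,F(p)$.*

*Proof.* We construct a labeling with value 1 at $t$ and $q^3p_s$ at each source $s$, and apply (1).

An arc of $Z_i$ costs at most $2^{i+R}$. By (3), it is satisfied unless $2^{i+R}<F(p)$. These arcs therefore cost at most $2kF(p)$ in total.

Fix $S'$ and its list. Since $i_{j+R}\ge i_j+R$, the definition of $S_i$ gives
$$\pi_s^{i_{j+R}}\le\pi_s^{i_j}/q\qquad(s\in S',\ 1\le j\le\ell-R).\tag{4}$$
Let $j^*$ be the least $j$ with $2^{i_j}\ge F(p)$, or $\ell+1$ if there is none.

Each residue class modulo $2M$ contains exactly one integer $j_0$ with $j^*-M\le j_0<j^*+M$. If $1\le j_0\le\ell$, let $y$ be the labeling of $B_{i_{j_0}}$ from Theorem 4(c). Otherwise let $y=1$ on the numbered nodes. Label the nodes of this class by $y/\rho_{j_0}$, where $\rho_{j_0}$ is given by the formula in step 2. The block in position $j=j_0+2Md$ then contributes the cost, in $B_{i_j}$, of the labeling
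$$y_d(v)=C^{dv}y(v)\qquad(0\le v\le N).$$

*Case $d>0$.* We show that every arc is satisfied. For an arc $e=(v,w)$ between numbered nodes,
$$\gamma(e)y_d(w)\le C^{dw}\le C^{dv-1}\le y_d(v).$$
Next, $j-j^*\ge dM$, so in particular $j^*\le\ell$. By (4), the choice of $M$, and (3),
$$\pi_s^{i_j}\le C^{-d(N+1)}\pi_s^{i_{j^*}}\le C^{-d(N+1)}qp_s\qquad(s\in S').$$
Hence an arc $e=(s,w)$ has $\gamma(e)y_d(w)\le C\pi_s^{i_j}C^{dN}\le qp_s$.

*Case $d<0$.* Here $y_d\le1$, so the block costs at most
$$C2^{i_j}\le C\,2^{-(j^*-1-j)}F(p).$$
We also have $j^*-1-j\ge M$. Summed over all such $j$ and all $S'$, the cost is at most $2^{k+1-M}C\,F(p)\le F(p)$.

*Case $d=0$.* These blocks together cost at most $\sum_ic_i(p)$. At most $R$ integers $i$ satisfy $2^i<F(p)<2^{i+R}$, and the remaining terms form two geometric series. Thus $\sum_ic_i(p)\le(q^3R+4)F(p)$.

The total cost is at most $(q^3R+2k+5)F(p)\le q^4R\,F(p)$. ∎

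**Proof of Theorem 1.** First let $G$ be clean. Obtain $H''$ from $H'$ by dividing all capacities by $R$. By Lemma 3 and (2),
$$\mathrm{val}_{H''}(\delta)\le\min_p\bigl(q^3p\cdot\delta+q^4F(p)\bigr)\le q^4\,\mathrm{val}(\delta).$$

If $\mathrm{val}(\delta)>0$, we can choose $R-a$ integers $i$ with $2^{i+a}\le\mathrm{val}(\delta)\le2^{i+R}$. Take the flows given for them by Theorem 4(b), multiply each by $1/R$, and add them. The sum is a flow in $H''$ for the supplies $\delta$. Since $a\le\varepsilon R$,
$$\mathrm{val}_{H''}(\delta)\ge(1-\varepsilon)^2q^{-2}\,\mathrm{val}(\delta).$$

Dividing the gains of all arcs entering $t$ by $q^4$ gives a network whose value lies between $(1-8\varepsilon)\mathrm{val}(\delta)$ and $\mathrm{val}(\delta)$. Starting with $\varepsilon/8$ in place of $\varepsilon$ proves the theorem for clean networks.

For a general network $G$, apply this to the network $G^0$ of Lemma 1. Then add one node with fixed supply $\mathrm{val}_G(0)$, and an arc of gain 1 which can carry this supply to $t$. ∎

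## 5 A small network for one range of values

This section proves Theorem 4. The following lemma lets us round the prices one source at a time.

**Lemma 4.** *If $p'\le p$ are in $[0,\infty]^S$, then*
$$F(p')-F(p)\le\sum_{s\in S}\bigl(F_s(p'_s)-F_s(p_s)\bigr).$$
*In particular, $F(p')\le\sum_sF_s(p'_s)$.*

*Proof.* Each term of $\Phi_G$ is a convex function of $\gamma(e)\mu(w)-\mu(v)$, and is therefore submodular with respect to coordinatewise minimum and maximum. By (1),
$$F(p\wedge r)+F(p\vee r)\le F(p)+F(r).$$
Take $r_s=p'_s$ and all other coordinates of $r$ infinite. The inequality then says that lowering $p_s$ to $p'_s$ increases $F$ by at most $F_s(p'_s)-F_s(p_s)$. Lower the coordinates one by one. For the last claim, take all coordinates of $p$ infinite. ∎

**Proof of Theorem 4.** Fix $i$. The construction has four steps.

*Step 1: removing the most profitable paths.* Let $x$ maximise $\mathrm{val}(x)-q\pi^i\cdot x$. The maximum is non-negative, so $\pi^i\cdot x\le\mathrm{val}(x)/q$. By Lemma 4,
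$$k2^i\ge F(\pi^i)\ge\mathrm{val}(x)-\pi^i\cdot x\ge(1-1/q)\,\mathrm{val}(x).$$
Hence $\mathrm{val}(x)\le2k2^i/\varepsilon\le\varepsilon2^{i+a}$.

Let $G_i$ be the network $G^x$ of Lemma 1. Monotonicity and subadditivity of $\mathrm{val}$ give
$$\mathrm{val}(\delta)-\varepsilon2^{i+a}\le\mathrm{val}_{G_i}(\delta)\le\mathrm{val}(\delta).\tag{5}$$
In particular $F_{G_i}\le F$. By the choice of $x$, we also have $F_{G_i}(q\pi^i)=0$. So $G_i$ has a labeling $\mu^0$ of cost zero with $\mu^0(t)=1$ and $\mu^0(s)\le q\pi_s^i$ for all $s\in S$.

*Step 2: choosing finitely many labelings.* Let $z_j=(\varepsilon/k)\,2^i(1+\varepsilon/k)^j$ for $j=0,1,\dots$, stopping at the first $z_j\ge2^{i+R}$. There are $(k/\varepsilon)^{O(1)}$ such numbers. Let $\Gamma_s$ consist of the prices $\min\{z\ge0:F_s(z)\le z_j\}$, one for each $j$.

Let $\Omega$ consist of $\mu^0$ and, for each $p'\in\prod_s\Gamma_s$, one labeling of $G_i$ attaining $F_{G_i}(p')$ in (1). Thus $|\Omega|=(k/\varepsilon)^{O(k)}$.

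Suppose that $2^i<F(p)<2^{i+R}$. For each $s$, take the least $j$ with $z_j\ge F_s(p_s)$, and let $p'_s\in\Gamma_s$ be the corresponding price. Then $p'_s\le p_s$ and
$$F_s(p'_s)-F_s(p_s)\le z_j-F_s(p_s)\le(\varepsilon/k)F(p).$$
By Lemma 4, $F_{G_i}(p')\le F(p')\le qF(p)$. So some $\mu\in\Omega$ satisfies
$$\mu(s)\le p_s\ \text{ for all }s\in S,\qquad\Phi_{G_i}(\mu)\le qF(p).\tag{6}$$

*Step 3: splitting and contracting.* Apply Lemma 2 to $G_i$ and $\Omega$, with source set $S_i$, $T=\{t\}$ and $\eta=1$. Identify each $s^+$ with $s$. The number of inner nodes is bounded by some $n_0=2^{(k/\varepsilon)^{O(k)}}$ depending only on $k$ and $\varepsilon$.

Let $y^0$ be the labeling obtained from $\mu^0$. Its cost is zero, so an inner node with $y^0=0$ has no positive-capacity path to $t^-$. Delete all such nodes. The remaining inner nodes have $y^0\ge1/X$. Since $y^0$ satisfies the entry arcs, each entry arc from $s$ has gain at most $q^2X\pi_s^i$.

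*Step 4: removing cycles and bounding capacities.* Let $h=\lceil n_0/\varepsilon\rceil+n_0$, and make $h$ layers, each a copy of the inner nodes. Copy the entry and exit arcs to every layer. Replace each inner arc by copies leading from each layer to the next, each with $1/h$ of its capacity.

Repeating a labeling in all layers does not increase its cost. A flow along a simple path can be started, with weight $1/h$, in each of the first $h-n_0$ layers. Thus a fraction $(h-n_0)/h\ge1/q$ of any path flow survives.

Join $t^-$ to the sink $t$ by an arc of gain 1 and capacity $2^{i+R}$. Reduce capacities where necessary so that $\gamma(e)u(e)\le X2^{i+R}$ for every arc. This reduction excludes no path flow, because every path from an inner node to $t$ has gain at least $1/X$. The result is $B_i$.

Put $N=hn_0+1$ and $C=(N+k+1)^2X2^R$. Number the nodes outside $S$ in reverse topological order, with $t=0$, adding isolated nodes if needed. There are at most $(N+k+1)^2$ arcs and $q^2X\le C$, so property (a) holds.

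*Property (b).* Take an optimal path flow in $G_i$ for $\delta$. By (5), its value lies between $(1-\varepsilon)\mathrm{val}(\delta)$ and $2^{i+R}$. By Lemma 2(a) and Step 4, $B_i$ can deliver a fraction $1/q$ of what the paths starting in $S_i$ deliver.

Since $\mu^0$ has cost zero, a path starting at $s\notin S_i$ has gain at most
$$\mu^0(s)\le q\pi_s^i=q\pi_s^{i+R}.$$
So if there are such paths, $Z_i$ has an arc from $s$, and this arc can deliver a fraction $q^{-2}$ of what they deliver. This proves (b).

*Property (c).* No arc enters a source, so raising the labels of sources does not increase the cost. Raising to $1/C$ all smaller labels of numbered nodes adds at most $\sum_e\gamma(e)u(e)/C\le2^i$.

- If $F(p)\le2^i$, use $y^0$. Its labels on the numbered nodes already lie in $[1/C,1]$, and $y^0(s)\le q^2\pi_s^i\le q^3p_s$ by (3).
- If $2^i<F(p)<2^{i+R}$, use the labeling which Lemma 2(b) gives for the $\mu$ of (6). It costs at most $q^3F(p)$ before the labels are raised.
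- If $F(p)\ge2^{i+R}$, start with label 0 on the nodes $1,\dots,N$. This costs $2^{i+R}$ before the labels are raised. ∎

## 6 Two sources may require many nodes

We compare the number of value functions which two-source networks can have with the number which networks on $N$ nodes can have. Counting parameters would not suffice, because parallel arcs provide arbitrarily many of them. We use instead the following case of Bronshtein's theorem [2]:

*For $0<\eta\le1$, the concave 1-Lipschitz functions from $[0,6]$ to $[0,6]$ can be partitioned into $\exp(O(\eta^{-1/2}))$ classes, each of diameter at most $\eta$ in the supremum norm.*

Let $L\ge1$ be an integer and $r=1+1/L$. For each non-empty $A\subseteq\{1,\dots,L\}^2$, define a network $G_A$ with sources $s_1,s_2$ and one node $v_{ij}$ for each $(i,j)\in A$. This node has three adjacent arcs:

- an arc from $s_1$, of gain $r^{-i}$ and capacity $3/L^2$;
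- an arc from $s_2$, of gain $r^{-j}$ and capacity $3/L^2$;
- an arc to $t$, of gain 1 and capacity $1/L^2$.

The network is lossy and acyclic, and its value never exceeds 1.

**Lemma 5.** *If $A\ne A'$, then the value functions of $G_A$ and $G_{A'}$ differ by at least $1/(16L^3)$ at some point of $[0,3]^2$.*

*Proof.* Since $r^L<3$, either source alone can saturate the arc leaving $v_{ij}$. Hence, for $x,y,z>0$,
$$L^2x\,F_{G_A}(y/x,z/x)=|A|x-\sum_{(i,j)\in A}\min\{x,yr^i,zr^j\}.\tag{7}$$
Let $(i_0,j_0)$ belong to exactly one of $A$ and $A'$. Take the mixed third difference of (7) over the eight points with
$$x\in\{1,r\},\qquad y\in\{r^{-i_0},r^{1-i_0}\},\qquad z\in\{r^{-j_0},r^{1-j_0}\}.$$
The term $|A|x$ cancels. A minimum of three positive numbers is the measure of the set of $\lambda>0$ lying below all three. So the third difference of the minimum indexed by $(i,j)$ is the length of
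$$[1,r)\cap[r^{i-i_0},r^{i-i_0+1})\cap[r^{j-j_0},r^{j-j_0+1}).$$
This length is $1/L$ if $(i,j)=(i_0,j_0)$, and 0 otherwise.

Since $x\le2$, the two profit functions differ by at least $1/(16L^3)$ at one of the eight price vectors. No source can send more than 3 units, so the maxima defining both profits are attained in $[0,3]^2$. The lemma follows. ∎

**Lemma 6.** *The lossy networks on a given set of $n$ nodes, with two given sources, a given sink and no fixed supplies, can be partitioned into $\exp(O(n^3\varepsilon^{-1/2}))$ classes so that the value functions within a class differ by at most $\varepsilon$ on $[0,3]^2$.*

*Proof.* For nodes $v\ne w$ and $0\le x\le6$, let $\varphi_{vw}(x)$ be the most that the arcs from $v$ to $w$ can deliver when at most $x$ units enter them. This function is concave and 1-Lipschitz, with values in $[0,6]$. Classify the networks by applying Bronshtein's theorem, with $\eta=\varepsilon/n^2$, to each of these functions. This gives the stated number of classes.

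Let $H$ and $H'$ be in the same class, and let $\delta\in[0,3]^2$. An optimal path flow in $H$ sends at most 6 units from any node to any other. In $H'$, send at most the same amount between each pair of nodes, using the best arcs. The shortfalls on arrival total at most $n^2\eta=\varepsilon$.

Make up the shortfalls at nodes other than $t$ with additional supplies. In a lossy network, an additional unit of supply increases the optimum by at most 1. Hence $\mathrm{val}_{H'}(\delta)\ge\mathrm{val}_H(\delta)-\varepsilon$, and the same holds with $H$ and $H'$ exchanged. ∎

**Proof of Theorem 2.** Let $L=\lfloor(33\varepsilon)^{-1/3}\rfloor$, and suppose that each $G_A$ is $\varepsilon$-mimicked by a network $H_A$ with at most $N$ nodes.

Since $\mathrm{val}_{H_A}(0)=0$, Lemma 1 lets us assume that $H_A$ is clean. Delete the zero-capacity arcs and then the nodes which cannot reach $t$. Both sources remain. Let $\rho(v)$ be the largest gain of a path from $v$ to $t$. For each source $s$ we have $\rho(s)\le1$, because $\mathrm{val}_{H_A}\le\mathrm{val}_{G_A}$ and $G_A$ is lossy.

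Re-label $H_A$ by $\rho$, and feed each old source $s$ from a new source through an arc of gain $\rho(s)$ and capacity 3. After padding with isolated nodes, this is a lossy network on $N+2$ nodes with the same values as $H_A$ on $[0,3]^2$.

If the networks obtained from $A\ne A'$ were in the same class of Lemma 6, then the value functions of $G_A$ and $G_{A'}$ would differ by at most $2\varepsilon<1/(16L^3)$ on $[0,3]^2$. This contradicts Lemma 5. Therefore
$$2^{L^2}-1\le\exp\bigl(O(N^3\varepsilon^{-1/2})\bigr).$$
Since $L^2=\Theta(\varepsilon^{-2/3})$, we obtain $N=\Omega(\varepsilon^{-1/18})$. ∎

## 7 Further questions

For fixed $k\ge2$, our lower bound is polynomial in $1/\varepsilon$ and our upper bound is exponential in a polynomial of $1/\varepsilon$. Do polynomially many nodes suffice?

Theorem 1 gives a relative error but allows only one sink. Theorem 3 allows flow to leave at every terminal, but its error is additive. Is there a common strengthening, with several sinks whose outputs may be valued in arbitrary ratios? Our blocks are ordered by a single quantity, the flow value, and we do not know what should replace this order.
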